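# Limits of oracle mean and variance estimation in high-dimensional heteroscedastic models

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with a linear mean and a log-linear variance, Sharpnack and Kolar (2014) showed that each parameter can be estimated as well as if the other were known, provided both are very sparse. We find where this stops being possible. We assume standard Gaussian covariates and errors, parameters of bounded norm, $\log p=o(n)$, and sparsities $s,t=o(p)$ for which $s\log(p/s)/n$ and $t\log(p/t)/n$ converge. We compute the limiting minimax risk of the variance parameter exactly. When both limits are positive, it exceeds the known-mean risk, unless that risk is already trivial. We construct examples in which either parameter can be estimated consistently given the other, while with both unknown no estimator of either improves on zero. For a mean with $o(\sqrt n)$ sufficiently large coefficients, we also find the exact efficiency lost by estimating the weights. This loss vanishes if and only if $t\log(p/t)=o(n)$. Our upper bounds use exhaustive search.

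## 1 Introduction

Estimating a variance function requires residuals, and estimating a mean efficiently requires weights. The usual remedy is to alternate between the two tasks, in the hope that neither suffers from the error made in the other. We study the limits of this idea in the model

$$
y_i=\mathbf x_i'\beta+\sigma_i\epsilon_i,\qquad \log\sigma_i^2=\mathbf x_i'\theta,\qquad i=1,\dots,n. \tag{1}
$$

Here $\beta\in\mathbb R^p$ has at most $s$ nonzero entries and $\theta\in\mathbb R^p$ has at most $t$.

Sharpnack and Kolar (2014) analyzed HIPPO, a procedure that fits the mean, then the variance, then the mean again. They proved that its last two programs have local minimizers with oracle properties. Besides conditions on the design and the signal sizes, they require $s$ and $t$ to be polynomially smaller than $\sqrt n$, and $\log p$ to be subpolynomial. In particular, the two rates

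$$
R_S=\lim \frac{s\log(p/s)}n,\qquad R_T=\lim\frac{t\log(p/t)}n \tag{2}
$$

are zero in their theory. In practice these ratios need not be small: both are about $0.19$ in their second simulation with $n=200$.

We allow arbitrary finite rates, under a standard Gaussian design and fixed bounds on $\|\beta\|$ and $\|\theta\|$. There are three main results.

1. **The price of an unknown mean.** The minimax squared error for $\theta$ converges to the value of a three-variable optimization problem (Theorem 2). The supports may overlap arbitrarily. If the bound on $\|\beta\|$ is large enough, the ratio to the known-mean risk tends to $e^{4R_S}$ as $R_T\downarrow0$.

2. **The two parameters can hide each other.** For an explicit family of signals, there is a square of rate pairs on which both oracle problems can be solved consistently. Below a diagonal of the square, the joint problem can be solved too. Above it, no estimator of either parameter improves on zero (Theorem 3).

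3. **The price of unknown weights.** Suppose $s=o(\sqrt n)$ and $\beta$ satisfies a minimal signal condition. The best efficiency relative to oracle weighted least squares is then an explicit function of $R_T$ and the bound on $\|\theta\|$. It equals one only at $R_T=0$ (Theorem 4).

The Fisher information of (1) is block diagonal in $(\beta,\theta)$, so a local likelihood calculation does not detect these losses.

### 1.1 Notation

Let $S=\operatorname{supp}(\beta)$ and $T=\operatorname{supp}(\theta)$. A generic observation is $(\mathbf x,y)$, the coordinates of $\mathbf x$ are $x_j$, and $\mathbf X$ is the design matrix. We identify a subvector $\theta_H$ with its extension by zeros. The norm $\|\cdot\|$ is Euclidean, and $\varphi(y;u,v)$ is the $N(u,e^v)$ density. We write $h$ for differential entropy and $I$ for mutual information, in nats. Constants $c,C$ do not depend on $n,p,s,t$. In upper bounds, $o_P$ and $O_P$ are uniform over the parameter class.

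### 1.2 Related work

**Heteroscedasticity.** In fixed dimension, estimated weights cost nothing to first order (Carroll, 1982), and Carroll, Wu and Ruppert (1988) studied their second-order effect. If the variances are instead independent latent variables, efficiency is governed by a normal scale mixture (see van der Vaart, 1988). Theorem 4 shows that part of a sparse parametric variance behaves in this second way, and determines how large a part. Wang, Brown, Cai and Levine (2008) found the effect of a rough mean on nonparametric variance estimation.

Penalized procedures for high dimensions were proposed by Daye, Chen and Li (2012), Kolar and Sharpnack (2012), and Dalalyan et al. (2013). More recently, Chaabouni and Gamarnik (2026) studied sparse recovery with two noise levels, and Compton and Schramm (2026) studied regression with unknown individual variances. Zhou, Venkataramanan and Zou (2026) derived exact asymptotics for Huber regression with a dense variance index. We know of no earlier exact minimax comparison between (1) and its oracle versions at positive rates.

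**High dimensional regression.** In homoscedastic regression, Verzelen (2012) studied minimax rates beyond $s\log(p/s)=o(n)$. Guo et al. (2024) found the sharp constant when that condition holds. Scarlett and Cevher (2017) and Aksoylar, Atia and Saligrama (2017) gave mutual information conditions for support recovery.

The closest results are the all-or-nothing theorem of Reeves, Xu and Zadik (2019) and its extension to generalized linear models by Luneau, Barbier and Macris (2020). They concern the Bayes risk of one index under a specified discrete prior. The one-parameter case of our Lemma 5 is a result of this kind. We treat two indices with separate sparsity constraints, and our upper bounds hold for all coefficient values and overlaps.

Jin, Kim and Rao (2011) viewed support recovery as multiple-access communication. In our problem the two senders are the mean and the variance. The resulting constraints have the form familiar from multiple-access capacity (Cover and Thomas, 2006) and resolvability (Steinberg, 1998).

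## 2 Methodology

Fix $A,B>0$ and let

$$
\mathcal B=\{\beta:\|\beta\|_0\le s,\ \|\beta\|\le A\},\qquad
\Theta=\{\theta:\|\theta\|_0\le t,\ \|\theta\|\le B\}.
$$

We assume the following throughout.

**(A1)** The $\mathbf x_i\sim N(0,\mathbf I_p)$ and $\epsilon_i\sim N(0,1)$ are all independent.

**(A2)** We have $s,t\ge1$, $s+t=o(p)$ and $\log p=o(n)$. The limits in (2) exist and are finite.

Put $m=s+t$ and $\lambda=\log(p/m)$. Then $\lambda\to\infty$ and $m=o(n)$. Since $s\log(m/s)$ and $t\log(m/t)$ lie in $[0,m]$, we also have $s\lambda/n\to R_S$ and $t\lambda/n\to R_T$.

### 2.1 A scalar model

Our answers are expressed through

$$
Y=U+e^{(V+W)/2}\epsilon, \tag{3}
$$

where $U,V,W,\epsilon$ are independent centered normals with standard deviations $a,\tau,\omega,1$. The variables $U$ and $V$ represent the parts of the mean and log-variance that have not been found. The variable $W$ represents the known part of the log-variance. Define

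$$
I_S=I(U;Y\mid W),\qquad I_T=I(V;Y\mid W),\qquad I_{ST}=I(U,V;Y\mid W),
$$

as functions of $(a,\tau,\omega)$. Let $\mathcal C(\tau)=I(V;V+\log\epsilon^2)$. The chain rule gives

$$
I_{ST}=I_S+\mathcal C(\tau)=I_T+\tfrac12\mathbb E\log(1+a^2e^{-V-W}). \tag{4}
$$

For the scale mixture $Z=e^{V/2}\epsilon$, define

$$
k_\tau(z)=\mathbb E[e^{-V}\mid Z=z],\qquad J(\tau)=\mathbb E[Z^2k_\tau(Z)^2],\qquad
\operatorname{eff}(\tau)=e^{-\tau^2/2}J(\tau).
$$

The location score of $Z$ is $zk_\tau(z)$, so $J(\tau)$ is its Fisher information for location.

### 2.2 The estimators

The estimators may depend on $s,t,A,B$. They have three stages.

**Stage 1: joint selection.** Set aside $\lceil\sqrt{mn}\rceil$ observations for Stage 2. For $|H|\le m$ and $\mathbf b,\mathbf c\in\mathbb R^{|H|+2}$, let

$$
g(y\mid\mathbf x)=\mathbb E_{\mathbf z}\,\varphi\big(y;(\mathbf x_H,\mathbf z)'\mathbf b,(\mathbf x_H,\mathbf z)'\mathbf c\big),\qquad \mathbf z\sim N(0,\mathbf I_2). \tag{5}
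$$

The latent vector $\mathbf z$ accounts for omitted covariates. Restrict $\mathbf b$ and $\mathbf c$ to minimal $\eta$-nets inside the balls of radii $A$ and $B$. Put $\tilde g=(1-\eta)g+\eta\kappa$, where $\kappa$ is the standard Cauchy density. Choose $\hat H$ by maximizing

$$
\sum_i\log\tilde g(y_i\mid\mathbf x_i)-\lambda|H| \tag{6}
$$

over $(H,\mathbf b,\mathbf c)$, with $\eta\to0$ sufficiently slowly. This is a minimum complexity criterion in the sense of Barron and Cover (1991).

**Stage 2: variance refit.** Estimate $\theta_{\hat H}$ from the reserved observations by the moment estimator in Lemma 7.

**Stage 3: mean update.** Let $\tilde r_i$ be residuals from a pilot mean, and let $\hat\tau$ estimate the norm of the unselected part of $\theta$. Take one scoring step with weights

$$
\hat w_i=e^{-\mathbf x_i'\hat\theta}\,k_{\hat\tau}\big(e^{-\mathbf x_i'\hat\theta/2}\tilde r_i\big). \tag{7}
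$$

The first factor is the usual weight. The second uses the observation's own residual to estimate the remaining precision. Section 5.6 specifies the sample splitting.

### 2.3 The block prior

Our lower bounds use the construction behind sparse superposition codes (Joseph and Barron, 2012). From coordinates $2,\dots,p$, form $s$ *mean blocks* and $t$ *variance blocks*, all disjoint and of size $M=\lfloor(p-1)/m\rfloor$. Choose one coordinate uniformly from each block, independently.

Set $\beta_j=a/\sqrt s$ at the chosen mean coordinates and $\theta_j=\tau/\sqrt t$ at the chosen variance coordinates. Set $\theta_1=\omega$, and let all other entries be zero. We call this the *block prior* with parameters $(a,\tau,\omega)$.

## 3 Theoretical Guarantees

### 3.1 Variance estimation with $\beta$ known

We start with the benchmark. Let $\tau_0=\min\{B,\mathcal C^{-1}(R_T)\}$.

**Theorem 1.** *Assume (A1) and (A2). If $\beta$ is known, then*

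$$
\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2\longrightarrow\tau_0^2 .
$$

When $R_T\le\mathcal C(B)$, Lemma 2 gives

$$
2(e^{2R_T}-1)\le\tau_0^2\le2e^{\gamma}(e^{2R_T}-1), \tag{8}
$$

where $\gamma$ is Euler's constant.

### 3.2 Variance estimation with $\beta$ unknown

Let $\tau_\star$ be the largest $\tau$ among nonnegative triples $(a,\tau,\omega)$ satisfying

$$
a\le A,\qquad \tau^2+\omega^2\le B^2,\qquad I_T\le R_T,\qquad I_{ST}\le R_S+R_T. \tag{9}
$$

**Theorem 2.** *Assume (A1) and (A2). Then*

$$
\inf_{\hat\theta}\sup_{(\beta,\theta)\in\mathcal B\times\Theta}\mathbb E\|\hat\theta-\theta\|^2\longrightarrow\tau_\star^2 .
$$

*Stages 1 and 2 attain the limit. The limit is unchanged if $S$ and $T$ are required to be disjoint.*

**Corollary 1.** *If $R_S=0$, then $\tau_\star=\tau_0$. If $R_S>0$ and $0<R_T<\mathcal C(B)$, then $\tau_\star>\tau_0$. If $A,B,R_S$ are fixed with $A^2\ge e^{2R_S}-1$, then as $R_T\downarrow0$,*

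$$
\tau_0^2\sim4R_T,\qquad \tau_\star^2\sim4R_T\,e^{4R_S}.
$$

Thus, for $0<R_T<\mathcal C(B)$, the known-mean risk is attainable if and only if $s\log(p/s)=o(n)$. Sharpnack and Kolar remarked that shared covariates do no harm in their regime. Theorem 2 shows that overlap does not raise the limiting minimax risk for $\theta$ even where the unknown mean does raise it.

### 3.3 Joint recovery

Consider the block prior with $a,\tau>0$ and $\omega=0$. Call a parameter *recoverable* if its Bayes squared error tends to zero. Call it *lost* if that error tends to the error of the zero estimator. Permutations within blocks act transitively on the possible signals, so these Bayes risks are also minimax risks over those signals.

**Theorem 3.** *Assume (A1) and (A2), and use the block prior $(a,\tau,0)$ with $a,\tau>0$. Then $\Delta=I_{ST}-I_S-I_T$ is positive. Suppose that*

$$
I_S<R_S<I_S+\Delta,\qquad I_T<R_T<I_T+\Delta .
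$$

*(a) Each parameter is recoverable when the other is given.*

*(b) Each parameter is lost if only the responses and the columns in its own blocks are used.*

*(c) With all the data and neither parameter given, both are recoverable if $R_S+R_T<I_{ST}$, and both are lost if $R_S+R_T>I_{ST}$.*

The line in (c) is a diagonal of the square. Above it, no procedure can reproduce even the consistency of the oracles. Below it, the mean is recoverable only with the help of covariates that have no effect on the mean.

The nonzero entries in this example have order $\sqrt{\lambda/n}$. When $\lambda\asymp\log p$, this is the minimal signal size of Sharpnack and Kolar with a constant in place of their diverging factor.

### 3.4 Mean estimation with estimated weights

Let $\mathcal B_0$ consist of those $\beta\in\mathcal B$ with $1\in S$ and $\min_{j\in S}|\beta_j|\ge\beta_{\min}$, where $\beta_{\min}$ is given. Write

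$$
\mathbf D(\theta)=\mathbb E[e^{-\mathbf x'\theta}\mathbf x_S\mathbf x_S']=e^{\|\theta\|^2/2}(\mathbf I+\theta_S\theta_S'),\qquad
v_{\rm or}=(\mathbf D(\theta)^{-1})_{11}.
$$

Weighted least squares with $S$ and $\theta$ known estimates $\beta_1$ with asymptotic variance $v_{\rm or}/n$.

**Theorem 4.** *Assume (A1), (A2), $s=o(\sqrt n)$, $\beta_{\min}\le A/2$ and $n\beta_{\min}^2/\log p\to\infty$. Then*

$$
\inf_{\hat\beta_1}\sup_{(\beta,\theta)\in\mathcal B_0\times\Theta}\frac{n\,\mathbb E(\hat\beta_1-\beta_1)^2}{v_{\rm or}}\longrightarrow\frac1{\operatorname{eff}(\tau_0)} .
$$

*The limit is one if and only if $R_T=0$. If $R_T>0$, no estimator satisfies $\sqrt{n/v_{\rm or}}\,(\hat\beta_1-\beta_1)\Rightarrow N(0,1)$ along every parameter sequence.*

There is no minimal signal condition on $\theta$. By Lemma 4 and Corollary 1, the efficiency is $1-4R_T+o(R_T)$ for small $R_T$. For large $\tau_0$ it is $\exp\{-\tau_0^2/16+O(\log\tau_0)\}$. By (8), it therefore decays doubly exponentially in $R_T$ until the bound $B$ becomes active.

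**Remark.** Suppose $H\supset S$, the vector $\theta_H$ is known, and $\|\theta_{H^c}\|=\tau>0$. The sandwich formula shows that least squares with weights $e^{-\mathbf x'\theta_H}$ has efficiency $e^{-\tau^2}$. This is strictly below $\operatorname{eff}(\tau)$. The second factor in (7) therefore improves the estimator, although the errors are exactly Gaussian.

## 4 Discussion

Under a Gaussian design, the two oracle comparisons studied here remain valid well beyond square-root sparsity of the nuisance parameter. They fail once the entropy of its support is proportional to $n$. At that scale a joint constraint appears, which neither oracle problem reveals.

Our results are asymptotic and use the design distribution. Stage 1 is an exhaustive search, and we make no claim about polynomial-time procedures. When $R_T=0$, Theorem 2 gives consistency but does not compare rates of convergence. We also leave open the minimax $\ell_2$ risk for the whole mean vector when $R_S>0$. Overlap may matter there, since the centering argument of Lemma 3 has no evident counterpart for the mean.

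## 5 Appendix

### 5.1 Technical Lemmata

Let $f_K$ be the true conditional density of $y$ given $\mathbf x_K$, and let $h(K)=h(y\mid\mathbf x_K)$. For a random set, $h(K)$ means this deterministic function evaluated at that set. The omitted parts of $\mathbf x'\beta$ and $\mathbf x'\theta$ are bivariate normal. Hence $f_K$ has the form (5), with $\|\mathbf b\|=\|\beta\|$ and $\|\mathbf c\|=\|\theta\|$.

**Lemma 1.** *Let $\ell=\log f_K$, or let $\ell=\log\tilde g$ with $\eta$ fixed. For $0<\varepsilon\le1$,*

$$
\mathbb P\Big\{\Big|\frac1n\sum_i\ell(y_i\mid\mathbf x_i)-\mathbb E\ell\Big|>\varepsilon\Big\}\le2e^{-cn\varepsilon^2},
$$

*where $c>0$ depends only on $A,B,\eta$.*

*Proof.* Since $\varphi(y;u,v)\le e^{-v/2}$, every density of the form (5) satisfies $\mathbb Eg(y\mid\mathbf x)\le e^{B^2/8}$. By Cauchy–Schwarz,

$$
\mathbb Ef_K^{-1/2}=\mathbb E\int f_K^{1/2}\,dy\le\sqrt{\pi(1+\mathbb Ey^2)} .
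$$

Also $\tilde g\ge\eta\kappa$ gives $\mathbb E\tilde g^{-1/2}\le\sqrt{\pi(1+\mathbb Ey^2)/\eta}$. Thus $\mathbb Ee^{|\ell|/2}\le C$, and Bernstein's inequality applies. ∎

**Lemma 2.** *In the scalar model (3):*

*(i) The functions $I_S,I_T,I_{ST}$ are continuous on $[0,\infty)^3$.*

*(ii) The function $\mathcal C$ is strictly increasing, and*

$$
\tfrac12\log\Big(1+\frac{\tau^2}{2e^\gamma}\Big)\le\mathcal C(\tau)\le\tfrac12\log\Big(1+\frac{\tau^2}2\Big).
$$

*(iii) Decreasing $\tau$ with $a$ and $\tau^2+\omega^2$ fixed strictly decreases $I_T$ and $I_{ST}$. In particular, $I_T>0$ when $\tau>0$.*

*(iv) If $a,\tau>0$ and $\omega=0$, then $\Delta=I_{ST}-I_S-I_T>0$.*

*Proof.* (i) Realize $U,V,W$ as multiples of fixed standard normals. Each conditional log density, evaluated at $Y$, is continuous in the parameters by dominated convergence. On bounded parameter sets these variables are uniformly integrable, by the proof of Lemma 1.

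(ii) The density of $\log\epsilon^2$ is $(2\pi)^{-1/2}\exp\{(z-e^z)/2\}$. Its entropy power is $2e^\gamma$ and its location Fisher information is $1/2$. The entropy power inequality gives the lower bound. By de Bruijn's identity, $d\mathcal C/d(\tau^2)$ is half the Fisher information of $V+\log\epsilon^2$. That information is positive, and Stam's inequality bounds it by $1/(2+\tau^2)$. See Cover and Thomas (2006, Chapter 17) for these inequalities.

(iii) Split $V=V'+V''$ into independent parts and move $V''$ into $W$. By the chain rule, both quantities fall by $I(V'';Y\mid W)$. This is positive because $\mathbb E[Y^2\mid V'',W]$ depends on $V''$.

(iv) Independence of $U$ and $V$ gives $\Delta=I(U;V\mid Y)$. Their conditional density does not factorize, because $(y-u)^2e^{-v}$ has a nonzero mixed derivative in $(u,v)$. ∎

The next lemma is a classical majorization argument. We use it to remove the overlap of the supports.

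**Lemma 3.** *Let $(\mu,\sigma)$ be independent of $\epsilon\sim N(0,1)$, with $\sigma>0$ and $\mathbb E(\mu^2+\sigma^2+\sigma^{-1})<\infty$. Then $h(\mu+\sigma\epsilon)\ge h(\sigma\epsilon)$.*

*Proof.* Let $f$ and $f^\circ$ be the two densities. They are bounded and have finite second moments, so their entropy integrals converge absolutely. Among sets of a given measure, a normal law gives the most mass to the interval centered at its mean. Hence, for $r>0$,

$$
\int(f-r)_+=\sup_E\Big\{\int_Ef-r|E|\Big\}\le\int(f^\circ-r)_+ .
$$

Equivalently, $\int\min(f,r)\ge\int\min(f^\circ,r)$. Substituting $f$ and $f^\circ$ into

$$
u\log u=u+\int_1^\infty(u-r)_+\frac{dr}r-\int_0^1\min(u,r)\frac{dr}r
$$

and integrating gives $\int f\log f\le\int f^\circ\log f^\circ$. ∎

**Lemma 4.** *The function $k_\tau(z)$ is jointly continuous, even in $z$, and bounded by $e^{\tau^2}$. The function $\operatorname{eff}$ is continuous and nonincreasing, with $e^{-\tau^2}<\operatorname{eff}(\tau)<1$ for $\tau>0$. Moreover,*

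$$
\operatorname{eff}(\tau)=1-\tau^2+o(\tau^2)\quad(\tau\to0),\qquad
\log\operatorname{eff}(\tau)=-\frac{\tau^2}{16}+O(\log\tau)\quad(\tau\to\infty).
$$

*Proof.* Put $w=e^{-V}$ and $P_j(z)=\mathbb E[w^je^{-wz^2/2}]$. Then

$$
k_\tau=\frac{P_{3/2}}{P_{1/2}},\qquad J(\tau)=\frac1{\sqrt{2\pi}}\int z^2\frac{P_{3/2}^2}{P_{1/2}}\,dz .
$$

The derivative of $k_\tau$ in $z^2$ is $-\frac12\operatorname{Var}(w\mid Z=z)$, so $k_\tau\le k_\tau(0)=e^{\tau^2}$. Both continuity claims follow by dominated convergence.

We have $J(\tau)=\mathbb E\big[\mathbb E[wZ\mid Z]^2\big]$. Split $V=V'+V''$ into independent parts, with $\operatorname{Var}V'=\tau'^2$. Conditioning on $V''$ as well, Jensen's inequality gives $J(\tau)\le\mathbb Ee^{-V''}J(\tau')$. This proves monotonicity.

Since $\mathbb E[Z^2k_\tau(Z)]=1$ and $k_\tau$ is not constant, Cauchy–Schwarz gives $J(\tau)>1/\mathbb EZ^2=e^{-\tau^2/2}$. In the other direction,

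$$
e^{\tau^2/2}-J(\tau)=\mathbb E[Z^2(w-k_\tau(Z))^2]>0 .
$$

As $\tau\to0$, we have $k_\tau(z)=1+O(\tau^2)$ locally uniformly. By Fatou's lemma the last expectation is at least $(1-o(1))\tau^2$. These two bounds give the first expansion.

For $\tau\ge2$, split the integral for $J$ into three ranges.

- The range $|z|\le e^{-\tau^2}$ contributes at most one.
- On $e^{-\tau^2}<|z|\le e^{-\tau^2/4}$, we have $P_{3/2}\le C|z|^{-3/2}\mathbb Ew^{3/4}$ and $P_{1/2}=e^{\tau^2/8}\mathbb E\exp(-e^{\tau^2/2}wz^2/2)\ge ce^{\tau^2/8}$. The contribution is at most $C\tau^2e^{7\tau^2/16}$.
- Since $Z^2k_\tau(Z)=\mathbb E[\epsilon^2\mid Z]$, the remaining range contributes at most $e^{\tau^2/4}\mathbb E[\epsilon^4/|Z|]\le Ce^{3\tau^2/8}$.

For a lower bound, take $|z|\le e^{-3\tau^2/8}$. Restricting $\log w$ to $[3\tau^2/4-1,3\tau^2/4]$ gives $P_{3/2}\ge c\tau^{-1}e^{27\tau^2/32}$. As $P_{1/2}\le e^{\tau^2/8}$, we get $J(\tau)\ge c\tau^{-2}e^{7\tau^2/16}$. ∎

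### 5.2 Outline of the proofs and the main lemmata

The lower bounds rest on Lemma 5, which says that four numbers decide what can be learned under the block prior. The upper bounds rest on Lemma 6, which says that the coordinates missed by Stage 1 carry no more information than it would cost to name them. Lemma 7 shows that falsely selected coordinates do no harm.

Define

$$
\Phi(0,0)=0,\quad\Phi(1,0)=I_S-R_S,\quad\Phi(0,1)=I_T-R_T,\quad\Phi(1,1)=I_{ST}-R_S-R_T .
$$

Draw a set of chosen coordinates from the posterior under the block prior. Let $q_S$ and $q_T$ be the fractions of mean and variance blocks in which it agrees with the truth. The draw and the truth are conditionally independent and identically distributed. Therefore the Bayes risks for $\beta$ and $\theta$ are

$$
a^2(1-\mathbb Eq_S)\qquad\text{and}\qquad\tau^2(1-\mathbb Eq_T). \tag{10}
$$

**Lemma 5.** *Fix $a,\tau,\omega\ge0$. Suppose $M\to\infty$, $s\log M/n\to R_S$ and $t\log M/n\to R_T$. If every maximizer of $\Phi$ has first coordinate $j$, then $q_S\to j$ in probability. The same holds for the second coordinate and $q_T$.*

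*Proof.* Let $K^\star$ be the true set of chosen coordinates. For $K\subset K^\star$, let $q=(q_1,q_2)$ be the fractions of the true mean and variance coordinates that it contains. Put

$$
\mathcal I(q)=h(\{1\})-h(K\cup\{1\}),\qquad F_K=\prod_if_{K\cup\{1\}}(y_i\mid\mathbf x_i).
$$

For fixed $K^\star$, adding a coordinate $l$ to $K$ increases $\mathcal I$ by $I(x_l;y,x_1,\mathbf x_K)$. This increment is nondecreasing in $K$. Coordinates of the same type are exchangeable, so $\mathcal I$ is convex along each horizontal and vertical line of its grid. Consequently,

$$
\mathcal I(q)-q_1R_S-q_2R_T\le\bar\Phi(q), \tag{11}
$$

where $\bar\Phi$ is the bilinear interpolation of $\Phi$.

Fix $\varepsilon>0$. There are $2^m=e^{o(n)}$ sets $K$. By Lemma 1, with probability tending to one they all satisfy

$$
|\log(F_K/F_\emptyset)-n\mathcal I(q)|\le\varepsilon n. \tag{12}
$$

Let $L(\tilde K)$ be the likelihood of a candidate $\tilde K$. Define

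$$
\Sigma_K=\sum_{\tilde K\cap K^\star=K}L(\tilde K),\qquad \Sigma=\sum_{K\subset K^\star}\Sigma_K .
$$

Condition on $K^\star$, the responses, and the columns in $K^\star\cup\{1\}$. The other columns are still independent standard normals, so every term of $\Sigma_K$ has conditional mean $F_K$. By Markov's inequality and a union bound, with probability tending to one,

$$
\Sigma_K\le e^{\varepsilon n}M^{m-|K|}F_K\quad\text{for all }K. \tag{13}
$$

Now let $K$ be one of the four sets with $q\in\{0,1\}^2$. Under the prior, the density of the response vector given $(\mathbf X,K)$ is

$$
\bar L_K=M^{|K|-m}\sum_{\tilde K\supset K}L(\tilde K).
$$

The function $F_K$ is another density determined by $(\mathbf X,K)$, so $\mathbb E[F_K/\bar L_K]=1$. With probability tending to one, all four sets therefore satisfy

$$
\Sigma\ge e^{-\varepsilon n}M^{m-|K|}F_K. \tag{14}
$$

Combining (11)–(14) gives, for every $K\subset K^\star$,

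$$
\Sigma_K/\Sigma\le\exp\{n[\bar\Phi(q)-\max\Phi+4\varepsilon+o(1)]\}.
$$

The hypothesis implies $\bar\Phi(q)\le\max\Phi-c|q_1-j|$ for some $c>0$. Sum over the at most $2^m$ sets with $|q_1-j|\ge5\varepsilon/c$. Their total posterior mass tends to zero, and $\varepsilon$ is arbitrary. The argument for $q_T$ is the same. ∎

**Lemma 6.** *Let $K=\hat H\cap(S\cup T)$. Uniformly over $K\subset K'\subset S\cup T$,*

$$
h(K)-h(K')\le\lambda|K'\setminus K|/n+o_P(1).
$$

*Proof.* Stage 1 uses $(1-o(1))n$ observations and $\lambda m=O(n)$, so we may denote its sample size by $n$. First fix $\eta\in(0,1/2)$. For each $H$ there are at most $e^{C_\eta m}$ candidates.

For a fixed $H$, put $K_H=H\cap(S\cup T)$. Then $f_H=f_{K_H}$, so $\mathbb E\prod_i(\tilde g/f_{K_H})(y_i\mid\mathbf x_i)=1$. Also,

$$
\sum_He^{-\lambda|H\setminus K_H|}\le2^m(1+m/p)^p\le(2e)^m .
$$

Markov's inequality and a union bound show that, with probability at least $1-e^{-\eta n+o(n)}$, every candidate satisfies

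$$
\sum_i\log\tilde g(y_i\mid\mathbf x_i)\le\sum_i\log f_{K_H}(y_i\mid\mathbf x_i)+\lambda|H\setminus K_H|+\eta n .
$$

Apply Lemma 1 to all subsets of $S\cup T$. With probability tending to one, the maximum of (6) is at most

$$
-nh(K)-\lambda|K|+2\eta n. \tag{15}
$$

For each $K'\subset S\cup T$, choose a candidate $g$ whose parameters are within $\eta$ of those of $f_{K'}$. Let $(u,v)$ and $(\tilde u,\tilde v)$ be their respective linear forms in (5). By convexity of relative entropy,

$$
\mathbb E\log\frac{f_{K'}}g\le\frac12\mathbb E\big[(u-\tilde u)^2e^{-\tilde v}+e^{v-\tilde v}-1-(v-\tilde v)\big]\le C\eta^2 .
$$

Replacing $g$ by $\tilde g$ costs at most $2\eta$. By Lemma 1, with probability tending to one the maximum of (6) is at least

$$
-nh(K')-\lambda|K'|-C\eta n
$$

for all $K'$, where $C$ does not depend on $\eta$. Comparison with (15) gives the claim with error $C\eta$. A diagonal argument lets $\eta$ tend to zero. ∎

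**Lemma 7.** *Let $|H|\le2m$. From $N$ observations independent of $H$, with $N/m\to\infty$, one can construct $\hat\theta$ with $\|\hat\theta\|\le B$ and $\|\hat\theta-\theta_H\|=o_P(1)$.*

*Proof.* We may assume $H$ is nonempty. Let $\mu=e^{\|\theta\|^2/2}\ge1$. For a unit vector $\mathbf u$, Gaussian integration gives

$$
\mathbb E[y^2\mathbf x]=\mu\theta,\qquad \mathbb E\big[y^2\{(\mathbf x'\mathbf u)^3-3\mathbf x'\mathbf u\}\big]=\mu(\mathbf u'\theta)^3 .
$$

Let $\hat\zeta$ be the average of $y^2\mathbf x_H$ over half the observations. Then $\mathbb E\|\hat\zeta-\mu\theta_H\|^2\le Cm/N$. Put $\mathbf u=\hat\zeta/\|\hat\zeta\|$ and $r=\mathbf u'\theta$. The vector $r_+\mathbf u$ is the projection of $\theta_H$ onto the ray through $\hat\zeta$. Hence

$$
\|r_+\mathbf u-\theta_H\|\le\|\hat\zeta/\mu-\theta_H\|=o_P(1).
$$

Sample moments from the other half give $\hat\alpha_1=\mu r+o_P(1)$ and $\hat\alpha_3=\mu r^3+o_P(1)$. Define

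$$
\Psi(\alpha_1,\alpha_3)=\min\Big\{\alpha_1,\sqrt{(\alpha_3)_+/\alpha_1},\,B\Big\}\quad\text{for }\alpha_1>0,
$$

and $\Psi=0$ otherwise. This function is continuous on $\mathbb R^2$, and $\Psi(\mu r,\mu r^3)=r_+$. Take $\hat\theta=\Psi(\hat\alpha_1,\hat\alpha_3)\mathbf u$. ∎

### 5.3 Proof of Theorems 1 and 2

**Upper bounds.** With $K$ as in Lemma 6, put

$$
a=\|\beta_{(K\cup T)^c}\|,\qquad\tau=\|\theta_{K^c}\|,\qquad\omega=\|\theta_K\| .
$$

Lemma 7 gives $\|\hat\theta-\theta\|=\tau+o_P(1)$.

For a fixed value of $K$, write $V=\mathbf x'\theta_{K^c}$ and $W=\mathbf x'\theta_K$. Given $\mathbf x_{K\cup T}$, the response is normal with variance $a^2+e^{V+W}$. If the supports overlap, its mean may be correlated with $V$. Lemma 3, applied conditionally on $\mathbf x_K$, removes that mean:

$$
h(K)\ge h\big(\sqrt{a^2+e^{V+W}}\,\epsilon\mid W\big)=h(Y\mid W).
$$

We also have $h(K\cup T)=h(Y\mid V,W)$ and $h(S\cup T)=h(Y\mid U,V,W)$. Taking $K'=K\cup T$ and $K'=S\cup T$ in Lemma 6 yields

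$$
I_T(a,\tau,\omega)\le R_T+o_P(1),\qquad I_{ST}(a,\tau,\omega)\le R_S+R_T+o_P(1). \tag{16}
$$

By continuity and compactness, $\tau\le\tau_\star+o_P(1)$. The loss is bounded by $4B^2$, so the upper bound of Theorem 2 follows.

If $\beta$ is known, subtract the mean first. Then $a=0$ and $I_T=\mathcal C(\tau)$, so (16) gives $\tau\le\tau_0+o_P(1)$.

**Lower bounds.** Suppose $\tau_\star>0$, since otherwise there is nothing to prove. Then $R_T>0$, and $t\to\infty$ because $\log p=o(n)$. Start from a maximizer of (9), and decrease $\tau$ slightly while keeping $\tau^2+\omega^2$ fixed. By Lemma 2(iii),

$$
\max\{\Phi(0,1),\Phi(1,1)\}<0=\Phi(0,0).
$$

Use the block prior with $t-1$ variance blocks, which leaves room for $\theta_1=\omega$ and does not change $R_T$. This prior lies in $\mathcal B\times\Theta$ and has disjoint supports. Lemma 5 gives $q_T\to0$, so the Bayes risk (10) tends to $\tau^2$. Let $\tau\uparrow\tau_\star$.

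For Theorem 1, use the block prior $(0,\tau,0)$ with $\tau<\tau_0$. Then $\Phi(j,1)-\Phi(j,0)=\mathcal C(\tau)-R_T<0$ for $j=0,1$, and again $q_T\to0$. ∎

### 5.4 Proof of Corollary 1

The triple $(0,\tau_0,0)$ is feasible, so $\tau_\star\ge\tau_0$. If $R_S=0$, every feasible triple has $\mathcal C(\tau)\le I_{ST}\le R_T$, which gives equality.

Suppose $R_S>0$ and $0<R_T<\mathcal C(B)$. At $(a,\tau_0,0)$ with small $a>0$, we have $I_T=\mathcal C(\tau_0)-\Delta<R_T$. Continuity also gives $I_{ST}<R_S+R_T$. Since $\tau_0<B$, we can increase $\tau$ and remain feasible.

For the expansions, first take $\omega=0$. The normal law maximizes entropy for a given variance, so as $\tau\to0$,

$$
I_T\le\tfrac12\log(a^2+e^{\tau^2/2})-\tfrac12\mathbb E\log(a^2+e^V)=\frac{\tau^2}{4(1+a^2)^2}+o(\tau^2).
$$

Fix $a$ with $1+a^2<e^{2R_S}$, or take $a=0$ if $R_S=0$. By (4), for small $\tau$ the constraint on $I_T$ implies the constraint on $I_{ST}$. Optimizing over $a$ gives $\liminf\tau_\star^2/R_T\ge4e^{4R_S}$.

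Conversely, take any convergent sequence of maximizers as $R_T\downarrow0$. By Lemma 2 its limit has the form $(a_0,0,\omega_0)$. With $W_0\sim N(0,\omega_0^2)$, (4) gives

$$
\tfrac12\mathbb E\log(1+a_0^2e^{-W_0})\le R_S .
$$

Let $p_v$ be the $N(0,a^2+e^{v+W})$ density and $\bar p=\mathbb E_Vp_V$. Write $V=\tau G$ with $G$ standard normal, and realize $W$ in the same way. Then

$$
I_T=\mathbb E\int\Big(p_V\log\frac{p_V}{\bar p}-p_V+\bar p\Big)dy .
$$

The integrand is nonnegative. After division by $\tau^2$, it converges pointwise to $G^2(\partial_vp_v)^2/(2p_v)$, evaluated at $v=0$ and the limiting parameters. Fatou's lemma and Jensen's inequality give

$$
\liminf\frac{I_T}{\tau^2}\ge\frac14\mathbb E(1+a_0^2e^{-W_0})^{-2}\ge\frac14e^{-4R_S}.
$$

Since $I_T\le R_T$, the expansion of $\tau_\star^2$ follows. The case $R_S=0$ gives that of $\tau_0^2$. ∎

### 5.5 Proof of Theorem 3

Positivity of $\Delta$ is Lemma 2(iv).

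(a) Given $\beta$, subtracting the mean leaves the block model $(0,\tau,0)$. By (4), $\mathcal C(\tau)=I_T+\Delta>R_T$, so Lemma 5 gives $q_T\to1$.

Given $\theta$, the variable $\mathbf x'\theta$ is observed and independent of the mean blocks. This is the block model $(a,0,\tau)$. Its information about the mean is $\frac12\mathbb E\log(1+a^2e^{-V})=I_S+\Delta>R_S$, so $q_S\to1$.

(b) For fixed $M$, the joint law of $\beta$, the responses and the mean-block columns does not depend on the number of variance blocks. Multiply that number by a large constant. Since $R_S>I_S$, the unique maximizer of $\Phi$ becomes $(0,0)$. By Lemma 5, $\beta$ is lost even with all columns of this enlarged model, and hence also with the mean-block columns alone. The argument for $\theta$ is symmetric.

(c) Both $\Phi(1,0)$ and $\Phi(0,1)$ are negative. The unique maximizer is $(1,1)$ below the diagonal and $(0,0)$ above it. Apply Lemma 5 and (10). ∎

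### 5.6 Proof of Theorem 4

#### The lower bound

Fix $\tau<\tau_0$, or take $\tau=0$ if $\tau_0=0$. Draw $\theta$ from the block prior $(0,\tau,0)$, and let $\beta=\beta_1\mathbf e_1$ with $\beta_1\in[A/2,A]$. Then $v_{\rm or}=e^{-\tau^2/2}$.

Let $r_i=y_i-\beta_1x_{i1}$ and $V_i=\mathbf x_i'\theta$, and let $\mathbf X_{-1}$ be the design without its first column. After averaging over $\theta$, the score for $\beta_1$ is

$$
\sum_ix_{i1}r_i\,\mathbb E[e^{-V_i}\mid\mathbf X_{-1},\mathbf r].
$$

The first column is independent of $(\theta,\mathbf X_{-1},\mathbf r)$. The cross terms in the squared score therefore have mean zero, and the Fisher information is

$$
\mathcal J_n=n\,\mathbb E\big[r_n^2\,\mathbb E[e^{-V_n}\mid\mathbf X_{-1},\mathbf r]^2\big].
$$

It does not depend on $\beta_1$. We claim that $\limsup\mathcal J_n/n\le J(\tau)$. This is immediate if $\tau=0$.

For $\tau>0$, let $\nu$ be the conditional law of $V_n$ given $\mathbf X_{-1}$ and $r_1,\dots,r_{n-1}$. Let $\tilde\theta$ be a posterior draw based on the first $n-1$ pairs $(\mathbf x_i,r_i)$. Given $(\theta,\tilde\theta)$, the variables $\mathbf x_n'\theta$ and $\mathbf x_n'\tilde\theta$ are jointly normal with correlation $q_T$. For any $\psi$ with $\mathbb E\psi(V)^2<\infty$, the Hermite expansion and Lemma 5 give

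$$
\mathbb E\int\psi\,d\nu=\mathbb E\psi(V),\qquad
\operatorname{Var}\Big(\int\psi\,d\nu\Big)\le\operatorname{Var}(\psi(V))\,\mathbb Eq_T\to0. \tag{17}
$$

Put $N_j(r)=\int e^{-jv}\varphi(r;0,v)\,d\nu(v)$. By Bayes' formula,

$$
\frac{\mathcal J_n}n=\mathbb E\int r^2\frac{N_1^2}{N_0}\,dr
=e^{\tau^2/2}-\mathbb E\int r^2\Big(N_2-\frac{N_1^2}{N_0}\Big)dr .
$$

The last integrand is nonnegative. By (17), each $N_j(r)$ converges in probability to its value under $\nu=N(0,\tau^2)$. Fatou's lemma proves the claim.

Give $\beta_1$ a fixed smooth prior density that vanishes at the endpoints and has finite Fisher information $\mathcal J_0$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by $1/(\mathcal J_n+\mathcal J_0)$. The normalized risk is thus at least $1/\operatorname{eff}(\tau)-o(1)$. Let $\tau\uparrow\tau_0$.

#### Construction of the estimator

Fix $L\ge2$ and form $L+2$ groups of size $\lfloor n/(L+2)\rfloor$.

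The variable $yx_j$ has mean $\beta_j$ and bounded variance. On the first group, estimate each $\beta_j$ by the median of $\lceil16\log p\rceil$ block averages. By Chebyshev's and Hoeffding's inequalities, all errors are at most $C\sqrt{\log p/n}$ with probability at least $1-1/p$. Thresholding at $\beta_{\min}/2$, and always keeping coordinate 1, therefore recovers $S$ with probability tending to one. We condition on this event until the truncation step.

Let $\tilde\beta$ be the average of $y\mathbf x_S$ over the second group, and put $\delta=\beta-\tilde\beta$. Then

$$
\mathbb E\delta\delta'\preceq(C/n)\mathbf I,\qquad\|\delta\|^2=O_P(s/n). \tag{18}
$$

Call the other $L$ groups *folds*, and let $N$ be their total size. On them put $\tilde r_i=y_i-\mathbf x_i'\tilde\beta$. Form artificial responses by giving each $|\tilde r_i|$ a fresh random sign.

For fold $l$, run Stages 1 and 2 on the artificial responses of the other folds, refitting on $H_l=\hat H\cup S$. Call the result $\hat\theta_l$. Let $\hat\mu_l$ be the average of $\tilde r_i^2$ over those folds, and let $\hat\tau_l^2$ be $2\log\hat\mu_l-\|\hat\theta_l\|^2$, truncated to $[0,B^2]$.

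For $i$ in fold $l$, compute (7) with $(\hat\theta_l,\hat\tau_l)$ and define

$$
\mathbf u_l=\frac{\mathbf D(\hat\theta_l)^{-1}\mathbf e_1}{J(\hat\tau_l)},\qquad
\hat c_i=\hat w_i\,\mathbf x_i'\mathbf u_l,\qquad
\hat\beta_1=\tilde\beta_1+\frac1N\sum_i\hat c_i\tilde r_i .
$$

#### Conditional bias and variance

The fitted weights need not converge to a common function. We handle their dependence through sign symmetry, a device familiar from adaptive estimation (Bickel, 1982).

Let $\mathcal F$ be generated by $\delta$ and by the covariates and artificial responses in the folds. Each $\hat c_i$ is $\mathcal F$-measurable. Given $\mathcal F$, the actual signs of the $\tilde r_i$ are independent, with means $\tanh(|\tilde r_i|\,\mathbf x_i'\delta/\sigma_i^2)$. Since $|\tanh z-z|\le z^2$,

$$
\mathbb E[(\hat\beta_1-\beta_1)^2\mid\mathcal F]\le\big(|(\hat{\mathbf d}-\mathbf e_1)'\delta|+\rho\big)^2+\hat v/N, \tag{19}
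$$

where

$$
\hat{\mathbf d}=\frac1N\sum_i\frac{\hat c_i\tilde r_i^2}{\sigma_i^2}\mathbf x_{i,S},\qquad
\hat v=\frac1N\sum_i\hat c_i^2\tilde r_i^2,\qquad
\rho=\frac1N\sum_i\frac{|\hat c_i||\tilde r_i|^3}{\sigma_i^4}(\mathbf x_i'\delta)^2 .
$$

Put $\xi_i=\mathbf x_i'\delta/\sigma_i$. Given $\delta$ and the covariates, an artificial response divided by $\sigma_i$ has law $\frac12N(\xi_i,1)+\frac12N(-\xi_i,1)$. Its $\chi^2$ divergence from $N(0,1)$ is $\cosh(\xi_i^2)-1$. Its squared Hellinger distance is therefore at most $\min\{2,\cosh(\xi_i^2)-1\}\le2\xi_i^4$. By (18),

$$
\sum_i\xi_i^4=O_P(s^2/n)=o_P(1).
$$

At a total variation cost of $o(1)$, we may thus analyze the right side of (19) under a law $Q$ in which the artificial data follow (1) with mean zero, independently of $\delta$.

Let $\tau_l=\|\theta_{H_l^c}\|$. Under $Q$, Lemma 7 and the identity $\mathbb E\sigma_i^2=e^{\|\theta\|^2/2}$ give

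$$
\|\hat\theta_l-\theta_{H_l}\|+|\hat\tau_l-\tau_l|=o_P(1). \tag{20}
$$

The proof of Theorem 1, applied to $L-1$ folds, gives

$$
\tau_l\le\tau^{(L)}+o_P(1),\qquad \tau^{(L)}=\min\Big\{B,\ \mathcal C^{-1}\Big(\frac{L+2}{L-1}R_T\Big)\Big\}.
$$

Given the other folds, the summands of $\hat{\mathbf d}$ and $\hat v$ in fold $l$ are independent and identically distributed. By Lemma 4, their coordinates have uniformly bounded second moments.

First evaluate their means at $(\hat\theta_l,\hat\tau_l)=(\theta_{H_l},\tau_l)$. The argument of $k_{\tau_l}$ in (7) is then, up to sign, $Z=e^{V/2}\epsilon$, where $V=\mathbf x'\theta_{H_l^c}$ is independent of $\mathbf x_{H_l}$. Since $\mathbb E[k_{\tau_l}(Z)Z^2e^{-V}]=J(\tau_l)$, the two means are

$$
J(\tau_l)\mathbf D(\theta_{H_l})\mathbf u_l=\mathbf e_1,\qquad
J(\tau_l)\,\mathbf u_l'\mathbf D(\theta_{H_l})\mathbf u_l=\frac{v_{\rm or}}{\operatorname{eff}(\tau_l)}. \tag{21}
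$$

The last equality uses $S\subset H_l$.

In general, take the inner product of the first mean with a unit vector $\mathbf u$ supported on $S$. This inner product and the second mean are continuous functions of $\hat\tau_l$ and the Gram matrix of $(\theta,\hat\theta_l,\mathbf u_l,\mathbf u)$. These arguments lie in a fixed compact set. By (20) and uniform continuity, (21) holds for the actual estimates with error $o_P(1)$ in norm.

Chebyshev's inequality, applied to each fold, bounds the sampling errors by $O_P(\sqrt{s/n})$. Since $\operatorname{eff}$ is nonincreasing,

$$
\|\hat{\mathbf d}-\mathbf e_1\|=o_P(1),\qquad\hat v\le v_{\rm or}/\operatorname{eff}(\tau^{(L)})+o_P(1).
$$

Under $Q$, $\hat{\mathbf d}$ is independent of $\delta$, so (18) gives $(\hat{\mathbf d}-\mathbf e_1)'\delta=o_P(n^{-1/2})$. Also $\mathbb E_Q[\rho\mid\delta]\le C\|\delta\|^2$, so $\rho=o_P(n^{-1/2})$. Returning to the true law, (19) yields

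$$
n\,\mathbb E[(\hat\beta_1-\beta_1)^2\mid\mathcal F]\le\frac{L+2}L\,\frac{v_{\rm or}}{\operatorname{eff}(\tau^{(L)})}+o_P(1). \tag{22}
$$

#### Truncation

Let $\check\beta_1$ be the projection of $\hat\beta_1$ onto $[\tilde\beta_1-\Lambda/\sqrt n,\ \tilde\beta_1+\Lambda/\sqrt n]$. If this interval contains $\beta_1$, the error does not increase and is at most $2\Lambda/\sqrt n$. Otherwise the error is at most $2|\delta_1|$. The average $\tilde\beta_1$ does not depend on the selected support, and $\mathbb E\delta_1^4\le C_L/n^2$. Hence

$$
n\,\mathbb E(\check\beta_1-\beta_1)^2\le\mathbb E\min\{n(\hat\beta_1-\beta_1)^2,4\Lambda^2\}+C_L/\Lambda^2. \tag{23}
$$

By conditional Jensen, the first term is at most the deterministic term on the right of (22), plus $o(1)$. Failure of support recovery adds only $o(1)$ to it. The quantity $v_{\rm or}$ is bounded above and away from zero. Letting $n\to\infty$, then $\Lambda\to\infty$, and then $L\to\infty$ proves the upper bound. By Lemma 4, the limit equals one exactly when $\tau_0=0$, that is, when $R_T=0$.

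Finally, (23) holds for the projection of any estimator. If an estimator had the oracle normal limit along every parameter sequence, its projection would have normalized maximum risk at most $1+C/\Lambda^2+o(1)$. When $R_T>0$, this contradicts the lower bound for large $\Lambda$. ∎
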